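\documentclass[11pt]{article}
\usepackage{fullpage,mathpazo,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\hh}{\mathcal H}
\newcommand{\xx}{\mathcal X}
\newcommand{\nn}{\mathcal N}
\newcommand{\rr}{\mathcal R}
\newcommand{\ev}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tS}{\widetilde S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fw}{Fwd}
\DeclareMathOperator{\Bw}{Bwd}

\title{\bf The Optimal Cost of Kernel Regression\\ by Multilevel Feature Space Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much computation can be saved in kernel regression by partitioning the feature space. We give a solver, built on a hierarchy of greedy Voronoi partitions, that attains the learning rates of global kernel ridge regression with no orthogonality condition on the cells. For any bounded kernel and any data of dimension $D$ in feature space, it reaches the minimax rate for that dimension in time
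\[
\tO\Big(n^{\max\left\{1,\ \frac{(3D+4)(D-2)}{2D(D+1)}\right\}}\Big).
\]
This is polynomially faster than Nystr\"om solvers for every finite $D$, and nearly linear for $D\le 2+2\sqrt3\approx5.46$. We prove that no algorithm accessing the kernel by evaluations can train and make $\sqrt n$ predictions with a smaller exponent. More generally, we find the optimal number of kernel evaluations, up to logarithms and an additive $n$, for every dimension, every polynomial bound on the effective dimension, and every test size between $\sqrt n$ and $n$.
\end{abstract}

\section{Introduction}

Kernel methods are statistically well understood \cite{cdv}, and the main obstacle to their use is their cost. A basic problem is therefore to find the least computation that preserves their accuracy. We study this problem for solvers that treat the kernel as a black box.

Three lines of work are relevant. The first uses sketching and iterative optimization. Nystr\"om subsampling \cite{bach,less} with leverage scores \cite{musco} and preconditioning \cite{falkon} matches the accuracy of kernel ridge regression (KRR) with $\tO(n\nn(\la))$ kernel evaluations, where $\nn(\la)$ is the effective dimension. This is the benchmark for general kernels. The second line compresses the kernel matrix hierarchically. It can reach nearly linear cost, but its accuracy guarantees need special structure, such as an elliptic equation or smoothness away from the diagonal \cite{sso,hmss}. The third line fits local estimators on the cells of a partition \cite{meister,tandon,muecke}. In particular, Carratino, Vigogna, Calandriello and Rosasco proposed ParK \cite{park}, which partitions the feature space and thus needs only kernel values. Their bound matches global KRR when the cells span nearly orthogonal subspaces, and they point out that no such guarantee is known for the partition actually constructed. This leaves open when feature space partitions provably accelerate learning, and by how much.

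In this paper we answer both questions in terms of the metric dimension $D$ of the data in feature space. We propose a multilevel algorithm, called MParK, which uses the cells to compute gradients of one global model. Differences of feature vectors inside a small cell are short, so they need few Nystr\"om centers. All the labels in a cell can be pooled, so few cells need to be visited. These two savings multiply. We then prove that the better of MParK and Nystr\"om subsampling is optimal among all algorithms, including adaptive and randomized ones with unlimited computing power.

Section~\ref{sec:background} fixes the setting and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conclusions} discusses their limitations. The proofs are in Appendix~\ref{sec:appendix}.

\section{Background}\label{sec:background}

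Let $x_1,\dots,x_n$ be fixed points of a set $\xx$, not necessarily distinct. We observe
\[
y_i=f_*(x_i)+\xi_i,\qquad i\in[n].
\]
Let $\hh$ be the reproducing kernel Hilbert space of a kernel $K$, with feature map $\phi(x)=K(x,\cdot)$, and write $\phi(X)=\{\phi(x_i):i\in[n]\}$. Let $L^2$ be $\R^n$ with inner product $u^\top w/n$. Define $S:\hh\to L^2$ by $Sf=(f(x_i))_i$, so that $S^*w=\frac1n\sum_iw_i\phi(x_i)$, and let $T=S^*S$. Vectors in $\R^n$ always carry the $L^2$ norm. The excess risk and the effective dimension are
\[
\rr(f)=\|S(f-f_*)\|^2,\qquad \nn(\la)=\Tr\big(T(T+\la)^{-1}\big).
\]
For $f_*\in\hh$ and independent centered noise of variance at most $\sigma^2$, the KRR estimator $\widehat f_\la=(T+\la)^{-1}S^*y$ satisfies
\begin{equation}\label{eq:krr}
\E\,\rr(\widehat f_\la)\le\la\|f_*\|^2+\sigma^2\nn(\la)/n.
\end{equation}
Our goal is to reach this accuracy at the least possible cost.

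Throughout, $n$ exceeds an absolute constant and $\la\in[1/n,1]$. Real arithmetic operations and kernel evaluations take unit time. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters of our assumptions, and $\tO(\cdot)$ also hides powers of $\log n$.

\section{Algorithm}\label{sec:algorithm}

An iterative solver spends its time applying $S$ and $S^*$. We replace both by cheap random operators. The construction uses the parameters
\[
\delta=1/100,\qquad \la_0=\delta^2\la/8,\qquad \Lambda=C_0\log^3n,
\]
where $C_0$ is a large absolute constant. Let $J$ be the least integer with $2^{-J}\le\delta\sqrt\la/4$, and let $\ell$ be the least nonnegative integer with $4^{-\ell}\le n\la^2$. Then $\ell\le J=O(\log n)$.

\subsection{Hierarchies of feature space partitions}

A \emph{hierarchy of order $p$} consists of maps $\phi_0=0,\phi_1,\dots,\phi_J:[n]\to\hh$ with
\[
\|\phi(x_i)-\phi_j(i)\|\le2^{-j},
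\]
and, for each level $j\in[J]$, a partition of $[n]$ into at most $M_j$ cells, where $M_1\le\dots\le M_J\le n$. Each cell carries at most $p$ \emph{landmarks} in $\xx$. For every $i$ in a cell of level $j$, both $\phi_j(i)$ and $\phi_{j-1}(i)$ must be known linear combinations of the feature vectors of its landmarks. We treat $p$ as a constant, write $n_q$ for the size of a cell $q$, and set
\[
\psi_j=\phi_j-\phi_{j-1},\qquad r_j=\min\{M_j,4^{-j}/\la\},\qquad L=\min_{j\in[J]}\big(M_j+4^{-j}/\la\big).
\]
Note that $\|\psi_j(i)\|\le3\cdot2^{-j}$ and, by monotonicity, $r_j\le L$.

\paragraph{Voronoi hierarchies.}
Let $Z_0=\{0\}$. For $j\ge1$, greedily select a maximal set $Z_j\subseteq\phi(X)$ with mutual distances greater than $2^{-j}$. Let $\phi_j(i)$ be the element of $Z_j$ nearest to $\phi(x_i)$. The cells of level $j$ are the sets on which $(\phi_{j-1},\phi_j)$ is constant. This is a hierarchy of order $2$, and it is computed from kernel values alone.

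\subsection{Sketching and subsampling the levels}

For a positive operator $C$ and $t>0$, we call $C(C+t)^{-1}$ the \emph{filter} of $C$ at $t$. If $C=UU^*$ with $U:\R^s\to\hh$, the filter equals $U(U^*U+t)^{-1}U^*$. Applying it amounts to solving a linear system of order $s$.

\paragraph{Level sketches.}
Let $k_j$ be the least nonnegative integer with $2^{k_j}\ge\Lambda4^{-j}/\la$. Draw $2^{k_j}$ independent uniform indices. For $0\le k\le k_j$, average $\psi_j(i)\otimes\psi_j(i)$ over the first $2^k$ of them, and let $F_{j,k}$ be the filter of this average at
\[
t_{j,k}=c_14^{-j}2^{-k}\log n.
\]
Here $c_1$ is a large absolute constant, fixed before $C_0$. Put $F_{j,-1}=0$ and $F_j=F_{j,k_j}$, and define
\[
(\tS f)_i=\sum_{j=1}^J\langle F_jf,\psi_j(i)\rangle.
\]

\paragraph{Forward pass.}
The labels are noisy, so the current model need only be evaluated with noise. Let $p_k=\min\{1,\Lambda2^{-k}\}$, draw independent Bernoulli variables $b_{ijk}$ of mean $p_k$, and set
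\[
\Fw(f)_i=\sum_{j\le\ell}\langle F_jf,\psi_j(i)\rangle+\sum_{j>\ell}\sum_{k=0}^{k_j}\frac{b_{ijk}}{p_k}\big\langle(F_{j,k}-F_{j,k-1})f,\psi_j(i)\big\rangle.
\]

\paragraph{Backward pass.}
Here we sample whole cells and use every label in them. For each cell $q$ of level $j$, draw an independent Bernoulli variable $b_q$ of mean $\pi_q$, and set
\[
\Bw(w)=\sum_{j=1}^JF_j\sum_{q\text{ of level }j}\frac{b_q}{\pi_q}\cdot\frac1n\sum_{i\in q}w_i\psi_j(i),
\qquad
\pi_q=\min\Big\{1,\frac{\Lambda4^{-j}(1+\la n_q)}{n\la^2}\Big\}.
\]
The two passes are unbiased estimates of $\tS f$ and $\tS^*w$.

\paragraph{Preconditioner.}
Take a level $j$ attaining $L$. For a cell $q$, consider the $n_q\times p$ matrix of coefficients of the vectors $\phi_j(i)$, $i\in q$. Let $H^q$ be the orthogonal projection onto its column space, and let $h_i=H^q_{ii}$. For Voronoi cells, $h_i=1/n_q$. Define
\[
s_i=2nh_i+4^{1-j}(1+n_qh_i)/\la_0,\qquad \bar s=\frac1n\sum_is_i.
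\]
Draw $\lceil\Lambda(1+\bar s)\rceil$ independent indices with probabilities proportional to $s_i$, and let $T_0$ be the average of $(\bar s/s_i)\,\phi(x_i)\otimes\phi(x_i)$ over them. Let $B=T_0+\la$, and let $G$ be the filter of $T_0$ at $\la_0$.

\subsection{MParK}

Training is a preconditioned stochastic gradient iteration (Algorithm~\ref{alg:train}). It returns a kernel expansion with $\tO(L)$ terms, which can be evaluated anywhere. A large batch of predictions is cheaper through Algorithm~\ref{alg:predict}. Table~\ref{tab:cost} previews the costs.

\begin{algorithm}[ht]
\caption{MParK: Train}\label{alg:train}
\begin{algorithmic}[1]
\STATE Build the hierarchy, draw the level sketches and $T_0$, and set $f_0=0$
\FOR{$t=0,\dots,\lceil\log_2n\rceil-1$}
\STATE With fresh Bernoulli variables, set $f_{t+1}=f_t+B^{-1}\big[G\Bw\big(y-\Fw(Gf_t)\big)-\la f_t\big]$
\ENDFOR
\STATE Return the last iterate $\bar f$
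\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{MParK: Predict}\label{alg:predict}
\begin{algorithmic}[1]
\STATE Given $n'\le n$ test indices, restrict the hierarchy to them
\STATE Draw new level sketches $F'_j$, with the same parameters, from the test indices
\STATE Return $\sum_j\langle F'_j\bar f,\psi_j(i)\rangle$ for each test index $i$
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\caption{Exponent of $n$ in the cost of the minimax rate in dimension $D$. The last two rows are optimal.}\label{tab:cost}
\medskip
\begin{tabular}{lccccccc}
\toprule
$D$&2&3&4&5&6&8&16\\
\midrule
Nystr\"om/FALKON \cite{musco,falkon}&1.33&1.38&1.40&1.42&1.43&1.44&1.47\\
MParK, training and $\sqrt n$ predictions&1&1&1&1&1.05&1.17&1.34\\
MParK, training and $n$ predictions&1&1&1.10&1.18&1.24&1.31&1.40\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{One partition vs many}

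A simpler use of partitions is to move every point to a centroid within distance $\sqrt\la$ and run a Nystr\"om solver on the $O(\la^{-D/2})$ centroids. In the setting of Table~\ref{tab:cost}, the resulting bound is nearly linear only for $D\le2$, and it gives no gain once $D\ge1+\sqrt5$. The hierarchy gains in every dimension because it also exploits cells that are too large to be collapsed to a point.

\section{Theory}\label{sec:theory}

\subsection{Definitions and assumptions}

\begin{assumption}\label{as:f} $f_*\in\hh$.\end{assumption}
\begin{assumption}\label{as:k} $K(x,x)\le1$ for all $x\in\xx$.\end{assumption}
\begin{assumption}\label{as:n} The $\xi_i$ are independent and centered, with variance at most $\sigma^2$.\end{assumption}

These suffice for the risk bound. The cost is governed by the following notion of dimension.

\begin{assumption}\label{as:d}
For some $a\ge1$ and $D>0$, one of the following holds.
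\begin{enumerate}
\item[(a)] For all $0<\eps\le\varrho$, every ball of radius $\varrho$ in $\hh$ contains at most $a(\varrho/\eps)^D$ points of $\phi(X)$ with mutual distances greater than $\eps$.
\item[(b)] $\xx=[0,1]^d$, every $f\in\hh$ satisfies $\|f\|_{C^\nu}\le a\|f\|$, and $D=d/\nu$.
\end{enumerate}
\end{assumption}

Here $C^\nu$ is the H\"older space with $\lceil\nu\rceil-1$ derivatives. Version (a) is intrinsic, and the algorithm needs neither coordinates nor the value of $D$. On a compact $d$-dimensional submanifold of a Euclidean space, it holds with $D=d$ for the Gaussian kernel and $D=2d$ for the Laplace kernel. Version (b) takes advantage of higher smoothness. For integer $\nu$, it covers every kernel of class $C^{2\nu}$ on a neighborhood of $\xx\times\xx$. Neither version requires translation invariance or a regular design.

\subsection{Main results}

Our first proposition controls the risk. It holds for every hierarchy.

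\begin{prop}\label{prop:risk}
Under Assumptions~\ref{as:f}--\ref{as:n}, there is an event $\ev$ of probability at least $1-1/n$, depending only on the draws in line 1 of Algorithm~\ref{alg:train}, such that
\begin{equation}\label{eq:risk}
\E\Big[\mathbf 1_\ev\big(\rr(\bar f)+\la\|\bar f-f_*\|^2\big)\Big]\le C\Big(\la\big(\|f_*\|^2+\sigma^2\big)+\frac{\sigma^2\nn(\la)}n\Big),
\end{equation}
where $C$ is an absolute constant. With probability at least $1-1/n$, the output of Algorithm~\ref{alg:predict} differs from $\bar f$ by at most $\la\|\bar f\|^2$ in mean square over the test indices.
\end{prop}

For fixed $\|f_*\|$ and $\sigma$, this has the same order as \eqref{eq:krr}. Only the global norm and the global effective dimension appear. The next two propositions bound the cost in terms of the numbers of cells, and then bound these numbers.

\begin{prop}\label{prop:cost}
In expectation, training takes
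\[
\tO\Big(n+L^2+\sum_jM_jr_j\min\Big\{1,\frac{4^{-j}}{n\la^2}\Big\}\Big)
\]
kernel evaluations, and $n'$ predictions take $\tO(L^2+\sum_j\min\{M_j,n'\}r_j)$ more. The expected total time is bounded by the sum of these expressions and $\tO(L/\la)$.
\end{prop}

\begin{prop}\label{prop:part}
Under Assumptions~\ref{as:k} and~\ref{as:d}, a hierarchy of order $O(1)$ with $M_j=O(\min\{n,2^{jD}\})$ can be built in time $\tO(n)$. In case (a), it is the Voronoi hierarchy. Moreover, $\nn(t)=O(t^{-D/(D+2)})$ for $t\in(0,1]$.
\end{prop}

Together they give the upper bound.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:f}--\ref{as:d}, for every $\la\in[1/n,1]$, MParK satisfies \eqref{eq:risk}. Training and $n'$ predictions take $\tO(n+\la^{-2D/(D+2)}+W)$ expected kernel evaluations, where
\[
W=n\la\,(n\la^2)^{-D/2}+n^{-4/D}\la^{-3}+(n')^{1-2/D}\la^{-1}.
\]
The expected time obeys the same bound with the additional term $\tO(\la^{-1-D/(D+2)})$.
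\end{thm}

All three terms of $W$ are necessary. To state this, fix one version of Assumption~\ref{as:d}, an exponent $0<\gamma\le D/(D+2)$, and sufficiently large constants $a,a'$. Let $\mathcal P(D,\gamma)$ be the class of problems satisfying Assumptions~\ref{as:f}--\ref{as:d} with $\|f_*\|\le1$, standard Gaussian noise, and $\nn(t)\le a't^{-\gamma}$ for $t\in(0,1]$. Its minimax rate is $n^{-1/(1+\gamma)}$ (see the end of the appendix).

An \emph{algorithm} receives the design, the labels, and $n'$ independent uniform test indices. It may evaluate $K$ at any pairs in $\xx$, adaptively and at random, and it outputs $n'$ numbers. Its \emph{error} is their expected mean squared distance from the corresponding values of $f_*$. Its \emph{cost} is $n$, the length of the input, plus the expected number of kernel evaluations.

\begin{thm}\label{thm:main}
Let $\la=n^{-1/(1+\gamma)}$ and $\sqrt n\le n'\le n$, and define
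\[
\mathcal C=n+\min\{n^2\la,\ W\}.
\]
\begin{enumerate}
\item[(i)] There is an algorithm with error $O(\la)$ and cost $\tO(\mathcal C)$ on all of $\mathcal P(D,\gamma)$. For $\gamma\ge\frac{D-2}{D+2}$, it is MParK with predictions clipped to $[-1,1]$.
\item[(ii)] For every constant $C_*\ge1$, any algorithm with error at most $C_*\la$ on all of $\mathcal P(D,\gamma)$ has cost $\Omega(\mathcal C/\log n)$ on some problem in the class.
\end{enumerate}
\end{thm}

The quantity $n^2\la=n\la^{-\gamma}$ is the cost of Nystr\"om subsampling. It can therefore be beaten by a polynomial factor exactly when $\gamma>\frac{D-2}{D+2}$. For $n'=\lceil\sqrt n\rceil$, nearly linear cost is possible exactly when $\gamma\ge\max\{\frac{D-2}D,\frac{2D-4}{D+4}\}$. If a trained model can be evaluated with $O(\sqrt n)$ kernel values, these predictions cost $O(n)$, so the lower bound applies to training alone.

For $\gamma=D/(D+2)$, the condition on $\nn$ is automatic by Proposition~\ref{prop:part}, and the additional time in Theorem~\ref{thm:upper} is $\tO(n)$. Substituting this value gives the optimal running time as a function of the dimension.

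\begin{cor}
In dimension $D$, the expected time needed to reach the minimax rate $n^{-(D+2)/(2D+2)}$ is, up to logarithmic factors,
\[
n^{\max\left\{1,\frac{(3D+4)(D-2)}{2D(D+1)}\right\}}\ \text{ for }n'=\lceil\sqrt n\rceil,
\qquad
n^{\max\left\{1,\frac{3D^2-4}{2D(D+1)}\right\}}\ \text{ for }n'=n.
\]
It is nearly linear if and only if $D\le2+2\sqrt3$ in the first case, and $D\le1+\sqrt5$ in the second.
\end{cor}

Earlier guarantees for partitioned kernel estimators concern Gaussian kernels \cite{meister}, or assume a bound on the sum of local effective dimensions \cite{tandon}, a block diagonal kernel \cite{muecke}, or large angles between cells \cite{park}. Nets have also been used to accelerate regression in metric spaces \cite{kpotufe}, at the slower Lipschitz rate $n^{-2/(D+2)}$. To our knowledge, no previous solver improves on $n\nn(\la)$ for general kernels in every finite dimension. The closest lower bounds are those of \cite{cms,fwy}, from which we take the idea of hiding blocks in the kernel matrix. They concern the accuracy of an optimization problem, with no constraint on the dimension, while Theorem~\ref{thm:main} concerns the prediction error of arbitrary estimators.

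Several of our tools are classical. The two passes follow the principles of multilevel Monte Carlo \cite{heinrich,giles} and randomized telescoping sums \cite{rg}, and the sampled preconditioner follows \cite{falkon}. The nets are built as in \cite{kl}. Spectral bounds like the one in Proposition~\ref{prop:part} go back to \cite{kuehn}.

\section{Conclusions and limitations}\label{sec:conclusions}

We have shown that feature space partitions reduce the cost of kernel regression by a polynomial factor in every finite dimension, and we have found the best possible factor. The guarantee applies to the partitions that the algorithm actually constructs.

Our analysis, like that of \cite{park}, is for a fixed design and a well specified model. The lower bound is a worst case over kernels, so it does not exclude faster methods for a particular kernel. It also does not cover the task of making a single prediction. For $\gamma<D/(D+2)$, we have settled the number of kernel evaluations, but our bound on the arithmetic can be larger. Finally, the constants in the cost grow exponentially with $D$, the logarithmic factors are not optimized, and we report no experiments.

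\appendix
\section{Appendix}\label{sec:appendix}

In Sections~\ref{app:op} and~\ref{app:risk}, $C$ denotes an absolute constant, and $\eta$ a number that can be made smaller than any given absolute constant by increasing $C_0$. Both may change from line to line.

\subsection{Relevant operators}\label{app:op}

Define $S_j:\hh\to L^2$ by $(S_jf)_i=\langle f,\psi_j(i)\rangle$, so that $\tS=\sum_jS_jF_j$. Let $R=\tS G$. Filters are self-adjoint contractions. Hence $(Rf)_i=\langle f,v_i\rangle$ with $\|v_i\|\le\sum_j3\cdot2^{-j}\le3$.

\begin{lemma}\label{lm:lev}
For any level $j$, any index $i$ in a cell $q$ of that level, and any $t>0$,
\[
\langle\phi(x_i),(T+t)^{-1}\phi(x_i)\rangle\le2nh_i+4^{1-j}(1+n_qh_i)/t.
\]
The average of the right side over $i$ is at most $2pM_j+4^{1-j}(1+p)/t$. In particular, this bounds $\nn(t)$, and $\bar s=O(L)$.
\end{lemma}
\begin{proof}
Write $\phi(x_i)=\sum_{i'\in q}H^q_{ii'}\phi(x_{i'})+e$. Since $\sum_{i'}(H^q_{ii'})^2=h_i$, the sum equals $S^*w$ with $\|w\|^2=nh_i$, and $\|(T+t)^{-1/2}S^*w\|\le\|w\|$. The matrix $H^q$ reproduces $\phi_j$ on $q$, so
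\[
e=\sum_{i'\in q}(I-H^q)_{ii'}\big(\phi(x_{i'})-\phi_j(i')\big),\qquad\|e\|\le2^{-j}\big(1+\sqrt{n_qh_i}\big).
\]
This proves the first claim. The second follows from $\sum_{i\in q}h_i\le p$.
\end{proof}

\begin{lemma}\label{lm:event}
There is an event $\ev$ of probability at least $1-1/n$ on which
\begin{gather}
\|S_j(I-F_{j,k})\|^2\le C4^{-j}2^{-k}\log n\qquad(j\in[J],\ -1\le k\le k_j),\label{eq:level}\\
\|\tS-S\|\le\delta\sqrt\la/2,\qquad\|R-S\|\le\delta\sqrt\la,\label{eq:close}\\
\tfrac9{10}B\preceq R^*R+\la\preceq\tfrac{11}{10}B,\qquad \tS^*\tS\preceq2B,\qquad\tfrac12B\preceq T+\la\preceq2B.\label{eq:prec}
\end{gather}
Moreover, $\E[\mathbf 1_\ev\Tr G]\le C\nn(\la)$.
\end{lemma}
\begin{proof}
Let $v$ be a random vector in a space of dimension at most $n$, with $\Sigma=\E\,v\otimes v$ and $\langle v,(\Sigma+t)^{-1}v\rangle\le\beta$. Let $\widehat\Sigma$ be the average of $m$ independent copies of $v\otimes v$. The operator $(\Sigma+t)^{-1/2}(v\otimes v+t)(\Sigma+t)^{-1/2}$ has mean $I$ and norm at most $\beta+1$. The matrix Chernoff inequality \cite{tropp} thus gives
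\begin{equation}\label{eq:chernoff}
(1-\delta)(\Sigma+t)\preceq\widehat\Sigma+t\preceq(1+\delta)(\Sigma+t)
\end{equation}
except with probability $2n\exp(-\delta^2m/(3\beta+3))$. Let $F$ be the filter of $\widehat\Sigma$ at $t$. Whenever $\Sigma\preceq2(\widehat\Sigma+t)$, the identity $I-F=t(\widehat\Sigma+t)^{-1}$ yields
\begin{equation}\label{eq:filter}
\|\Sigma^{1/2}(I-F)\|^2\le2t.
\end{equation}

Apply this with $v=\psi_j(i)$, $m=2^k$, $t=t_{j,k}$ and $\beta=9\cdot2^k/(c_1\log n)$. If $\beta\le1$, then $\Sigma\preceq t$ and \eqref{eq:filter} always holds. Otherwise it fails with probability at most $n^{-3}$, for $c_1$ large. This gives \eqref{eq:level}, the case $k=-1$ being trivial. Consequently,
\[
\|\tS-S\|\le2^{-J}+J\sqrt{C\la\log n/\Lambda}\le\delta\sqrt\la/2.
\]

Next, apply \eqref{eq:chernoff} to $\widehat\Sigma=T_0$, $\Sigma=T$ and $t=\la_0$, with $\beta=\bar s$ by Lemma~\ref{lm:lev}. It fails with probability at most $n^{-3}$. A union bound over all these $O(\log^2n)$ events defines $\ev$. By \eqref{eq:filter}, $\|S(I-G)\|\le\sqrt{2\la_0}=\delta\sqrt\la/2$, which completes \eqref{eq:close}.

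Since $\la\ge\la_0$, the operator $B$ lies between $(1\pm\delta)(T+\la)$. By \eqref{eq:close},
\[
\big|\|Rf\|^2-\|Sf\|^2\big|\le(\delta+\delta^2)\big(\|Sf\|^2+\la\|f\|^2\big),
\]
and the same holds for $\tS$. This proves \eqref{eq:prec}. Finally, on $\ev$ we have $\Tr G\le2\Tr(T_0(T+\la_0)^{-1})$. The right side has mean $2\nn(\la_0)\le2(\la/\la_0)\nn(\la)$.
\end{proof}

\subsection{Controlling the excess risk}\label{app:risk}

We condition on the initial draws and assume that $\ev$ holds.

\begin{lemma}\label{lm:fwd}
For fixed $f$, the vector $e=\Fw(f)-\tS f$ has independent centered coordinates, and
\[
\E\|e\|^2\le\eta\min\{1,n\la^2\}\|f\|^2.
\]
\end{lemma}
\begin{proof}
The sum over $k$ telescopes in expectation, and $\operatorname{Var}(b_{ijk}/p_k)\le2^k/\Lambda$. By \eqref{eq:level},
\[
\E\|e\|^2\le\sum_{j>\ell}\sum_{k=0}^{k_j}\frac{2^k}\Lambda\|S_j(F_{j,k}-F_{j,k-1})f\|^2\le\frac{C\log n}\Lambda\sum_{j>\ell}(k_j+1)4^{-j}\|f\|^2.
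\]
Now use $k_j+1\le C\log(n\Lambda)$ and $4^{-\ell}\le\min\{1,n\la^2\}$.
\end{proof}

\begin{lemma}\label{lm:bwd}
Let $\Delta=\Bw-\tS^*$, a random linear map. Let $w$ be fixed, and let $e$ have independent centered coordinates and be independent of $\Delta$. Then
\[
\la^{-1}\E\|\Delta(w+e)\|^2\le\eta\big(\|w\|^2+\la\,\E\|e\|^2\big).
\]
\end{lemma}
\begin{proof}
The variables $b_q/\pi_q-1$ are independent and centered. They vanish if $\pi_q=1$, and have variance at most $1/\pi_q$ otherwise. For a cell of level $j$, Cauchy--Schwarz gives
\[
\E\Big\|\frac1n\sum_{i\in q}(w_i+e_i)\psi_j(i)\Big\|^2\le\frac{9\cdot4^{-j}}{n^2}\sum_{i\in q}\big(n_qw_i^2+\E e_i^2\big).
\]
If $\pi_q<1$, then $4^{-j}n_q/(n\pi_q)\le\la/\Lambda$ and $4^{-j}/(n\pi_q)\le\la^2/\Lambda$. Summing over cells and levels proves the claim with $\eta=9J/\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
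Let $u_t=f_t-f_*$ and $U_t^2=\E\|B^{1/2}u_t\|^2$. Put $e_t=\Fw(Gf_t)-Rf_t$ and $w_*=(S-R)f_*$. Then $\|w_*\|\le\sqrt\la\|f_*\|$, and the residual is $y-\Fw(Gf_t)=\xi+w_*-Ru_t-e_t$. Therefore
\begin{align*}
u_{t+1}={}&\big(I-B^{-1}(R^*R+\la)\big)u_t\\
&+B^{-1}\Big[(R^*w_*-\la f_*)+R^*\xi-R^*e_t+G\Delta_t\xi+G\Delta_t(w_*-Ru_t-e_t)\Big].
\end{align*}
By \eqref{eq:prec}, the first line contributes at most $U_t/10$ to $U_{t+1}$. We bound the five terms in brackets in the norm $|v|=\|B^{-1/2}v\|\le\|v\|/\sqrt\la$. We use $\la\,\E\|f_t\|^2\le2U_t^2+2\la\|f_*\|^2$ throughout.

First, $|R^*w_*-\la f_*|^2\le C\la\|f_*\|^2$ by \eqref{eq:prec}. Second, $G$ commutes with $B$, so
\[
\E|R^*\xi|^2\le\frac{\sigma^2}n\Tr\big(B^{-1}G\tS^*\tS G\big)\le\frac{2\sigma^2}n\Tr G.
\]
Third, conditioning on $f_t$ and using $\|v_i\|\le3$ and Lemma~\ref{lm:fwd},
\[
\E|R^*e_t|^2\le\frac{9\,\E\|e_t\|^2}{n\la}\le\eta\la\,\E\|f_t\|^2\le\eta\big(U_t^2+\la\|f_*\|^2\big).
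\]
Fourth, $\Delta_t$ is independent of $\xi$, so Lemma~\ref{lm:bwd} gives $\E|G\Delta_t\xi|^2\le\eta\la\sigma^2$. Fifth, conditioning on $f_t$ and using both lemmas,
\[
\E|G\Delta_t(w_*-Ru_t-e_t)|^2\le\eta\,\E\big(\|w_*-Ru_t\|^2+\la\|f_t\|^2\big)\le\eta\big(U_t^2+\la\|f_*\|^2\big).
\]
We combine the terms by Minkowski's inequality, which needs no independence between them. For $C_0$ large,
\begin{equation}\label{eq:rec}
U_{t+1}\le\tfrac12U_t+C\big(\la\|f_*\|^2+\la\sigma^2+\sigma^2\Tr G/n\big)^{1/2}.
\end{equation}
Since $U_0\le2\|f_*\|$, the initial error contributes at most $2\|f_*\|/n$ after $\lceil\log_2n\rceil$ steps. Now use $T+\la\preceq2B$, and average over the initial draws with Lemma~\ref{lm:event}. This proves \eqref{eq:risk}. The claim on prediction is the first bound in \eqref{eq:close}, applied to the test indices.
\end{proof}

\subsection{Controlling the partition and the cost}

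\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The first $2^k$ samples of level $j$ meet at most $\min\{M_j,2^k\}$ cells. Factoring one $p\times p$ coefficient matrix per cell writes their covariance as $UU^*$, where $U$ has $O(\min\{M_j,2^k\})$ columns, each a combination of at most $p$ landmarks. Thus $F_{j,k}f$ is a kernel expansion with $O(2^k)$ terms, and $F_jf$ has $\tO(r_j)$ terms. The operator $T_0$ uses $\tO(L)$ points, and $I-\la B^{-1}$ is its filter at $\la$. All iterates are therefore expansions over one set of $\tO(L)$ points, whose Gram matrix costs $\tO(L^2)$.

Consider one iteration. For $j\le\ell$, both passes need at most the kernel values between the landmarks of level $j$ and those of its sketch. These number $\tO(M_jr_j)$, and $4^{-j}/(n\la^2)\ge1/4$ at such levels. For $j>\ell$, the forward pass needs $O(\sum_knp_k2^k)=\tO(n)$ evaluations in expectation. The backward pass needs $\tO(r_j)$ evaluations per sampled cell, and
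\[
r_j\sum_q\pi_q\le\Lambda M_jr_j\frac{4^{-j}}{n\la^2}+\Lambda\Big(\frac{4^{-j}}\la\Big)^2.
\]
The last term is at most $\Lambda n$, because $4^{-j}/\la\le\min\{1/\la,n\la\}\le\sqrt n$. For prediction, computing $F'_j\bar f$ needs $\tO(L^2)$ evaluations. Evaluating it on the landmarks of the test cells needs $\tO(\min\{M_j,n'\}r_j)$.

Sampling and passing between indices and landmarks take $\tO(n)$ operations. It remains to apply $\tO(1)$ filters. Each requires solving a system with matrix $A=U^*U+t$ of order $s=\tO(L)$, where $\E\Tr(U^*U)/t=\tO(1/\la)$. A step of randomized coordinate descent costs $O(s)$ and multiplies the expected squared error in the $A$-norm by at most $1-t/\Tr A$ \cite{ll}. For an input $f$, the solution has $A$-norm at most $\|f\|$, and the $A$-norm error bounds the error in $\hh$. Hence root mean square accuracy $n^{-c}\|f\|$, for any constant $c$, takes expected time $\tO(L^2+L/\la)$.

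This accuracy suffices. An iteration is a composition of a bounded number of stages, each of norm polynomial in $n$. For $c$ large, the inexact solves perturb it by at most $n^{-10}(\|y\|^2+\|f_t\|^2)$ in mean square, which is absorbed in \eqref{eq:rec}. The same estimate and Markov's inequality handle prediction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:part}]
In case (a), $|Z_j|\le a2^{jD}$. An element of $Z_j$ shares a cell only with elements of $Z_{j-1}$ within distance $3\cdot2^{-j}$, and there are at most $a(3/2)^D$ of these. This bounds $M_j$.

To build level $j$, suppose that each $i$ has a list of the elements of $Z_{j-1}$ within distance $4\cdot2^{-j}$ of $\phi(x_i)$. Scan the indices. Whenever $\phi(x_{i'})$ is added to $Z_j$, file it under $\phi_{j-1}(i')$. Any element of $Z_j$ within distance $2\cdot2^{-j}$ of $\phi(x_i)$ is then filed under a member of the list of $i$. Everything filed under these members lies within distance $6\cdot2^{-j}$ of $\phi(x_i)$, so there are at most $a6^D$ candidates. Checking them decides whether to add $\phi(x_i)$. A second scan finds $\phi_j(i)$ and the next list. Each distance takes three kernel values, so a level costs $O(n)$.

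In case (b), take dyadic cubes of side comparable to $c2^{-j/\nu}$, and keep those containing data. Let $\phi_j$ be the tensor Lagrange interpolant of $\phi$ on $\lceil\nu\rceil^d$ nodes in each cube. Apply the scalar interpolation error bound to $\langle f,\phi(\cdot)\rangle$ for all $\|f\|\le1$. For $c$ small, it gives $\|\phi(x_i)-\phi_j(i)\|\le2^{-j}$. The cubes are nested, so $p=2\lceil\nu\rceil^d$ and $M_j=O(\min\{n,2^{jD}\})$.

Both constructions extend to all $j\ge1$. Lemma~\ref{lm:lev} with $2^{j(D+2)}\asymp1/t$ gives the bound on $\nn(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $x=2^j$ and $x_0=\la^{-1/(D+2)}$. Then $L=O(x_0^D)$, and each level with $x\le x_0$ costs $O(M_j^2)=O(x_0^{2D})$ in Proposition~\ref{prop:cost}. For $x\ge x_0$, the training and prediction terms are bounded by constant multiples of
\[
\frac{\min\{n,x^D\}}{x^2\la}\min\Big\{1,\frac1{x^2n\la^2}\Big\}\qquad\text{and}\qquad\frac{\min\{n',x^D\}}{x^2\la}.
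\]
These are piecewise powers of $x$ that eventually decrease, so each is maximized at $x_0$ or at a breakpoint. At $x_0$, both are at most $x_0^{2D}$. At the breakpoints $(n\la^2)^{-1/2}$ and $n^{1/D}$ of the first, and $(n')^{1/D}$ of the second, they are at most the three terms of $W$, in that order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $|f_*|\le1$, clipping limits the contribution of the failure events to $O(1/n)$. Also, $\nn(\la)/n=O(\la)$. If $\gamma\ge\frac{D-2}{D+2}$, then $\la^{-2D/(D+2)}\le n$. The claim follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:risk}, because $\bar f$ is independent of the test indices.

Otherwise $n^{-4/D}\la^{-3}\ge n^2\la$, so $\mathcal C\ge n^2\la$. Let $K_n$ be the kernel matrix. With probability $1-1/n$, the algorithm of \cite{musco} uses $\tO(n(1+\nn(\la)))$ evaluations and returns $\widetilde K\succeq0$ with $\widetilde K\preceq K_n\preceq\widetilde K+n\la$. We stop it if it exceeds the corresponding budget $\tO(n^2\la)$. The fitted values $\widetilde K(\widetilde K+n\la)^{-1}y$ have squared bias at most $\la$ and variance at most $\nn(\la)/n$.
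\end{proof}

\subsection{Proving the lower bound}

The hard problems hide a kernel of rank $r$ below the resolution of a partition with $M$ cells. Fix integers $2\le r\le M\le n$ and a number $\theta>0$, and let $\eps=\theta\sqrt r$. There are $M$ \emph{sites}, each carrying $\lfloor n/M\rfloor$ or $\lceil n/M\rceil$ design points. Site $u$ has a sign $z_u\in\{\pm1\}$ and a color $c_u\in[r]$, all independent and uniform. Its hidden feature is $\eps z_u\mathbf e_{c_u}\in\R^r$. The target is given by the unit vector $r^{-1/2}(1,\dots,1)$, so it takes the value $\theta z_u$ at site $u$. A \emph{comparison} of two distinct sites returns $z_uz_{u'}\mathbf 1\{c_u=c_{u'}\}$.

\begin{lemma}\label{lm:embed}
There is a constant $c_2>0$ with the following property. If $r\theta^2\le c_2M^{-2/D}$ and $r\theta^{2\gamma}\le1$, these problems can be realized in $\mathcal P(D,\gamma)$. The design does not depend on the signs or colors, and each kernel value is determined by at most one comparison.
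\end{lemma}
\begin{proof}
For version (a), let $d=\lceil D\rceil$ and $b=2^{-d/D}\le1/2$. The set of sums $(1-b)\sum_{k\ge0}b^k\omega_k$ with $\omega_k\in\{0,1\}^d$ is self-similar, of dimension $D$, and satisfies the open set condition. It is therefore Ahlfors regular \cite{hutch} and satisfies the packing bound in Assumption~\ref{as:d}(a). Let $m$ be least with $2^{dm}\ge M$. The sums over $k<m$ are at mutual distance at least $(1-b)b^{m-1}\ge M^{-1/D}/2$. Choose $M$ of them, divide by $2\sqrt d$, and call the results $g_u$. Set $\xx=[M]$ and give site $u$ the feature vector $(g_u,\eps z_u\mathbf e_{c_u})$. For $c_2$ small, these vectors have norm at most $1$, and their distances lie between $\|g_u-g_{u'}\|$ and $2\|g_u-g_{u'}\|$. The packing bound is thus preserved up to a constant.

For version (b), take $M$ cubes of a grid of side $1/\lceil M^{1/d}\rceil$, with the sites at their centers. Let $\chi_u$ be rescaled copies of one smooth bump, supported inside the cubes, with maximum $1$ at the centers. Use the feature map $x\mapsto\eps\sum_u\chi_u(x)z_u\mathbf e_{c_u}$. A function in the unit ball has the form $\eps\sum_u\alpha_u\chi_u$ with $|\alpha_u|\le1$. Its $C^\nu$ norm is $O(\eps M^{\nu/d})$, which is at most $a$ for $c_2$ small.

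In both cases, the hidden part of $K_n/n$ has rank at most $r$ and trace $r\theta^2$, and the rest has rank at most $d$. Hence
\[
\nn(t)\le d+\min\{r,r\theta^2/t\}\le d+r\theta^{2\gamma}t^{-\gamma}\le(d+1)t^{-\gamma}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:query}
Let $n\ge128$, $r\le n'$ and $\kappa:=20n\theta^2\log n/M\le1/8$. If an algorithm has average error at most $\theta^2/2$ on these problems, its expected number $Q$ of comparisons satisfies
\[
Q\ge\frac{r\min\{n',M\}}{384}\qquad\text{and}\qquad Q\ge\frac{r^2}{1024\,\kappa}.
\]
\end{lemma}
\begin{proof}
We may assume that no comparison is repeated. Join two sites by an edge when their comparison returns a nonzero value. Let $V$ be the set of sites that have an edge when the algorithm stops.

\emph{Few sites acquire an edge.} Consider a comparison involving a site $u$ that has had at most $r/2$ earlier comparisons, all with answer zero. Condition on the past answers and on every random variable other than $c_u$. Then $c_u$ is uniform over the colors not carried by the earlier partners of $u$, so the answer is nonzero with probability at most $2/r$. Each comparison has two endpoints, so at most $4Q/r$ sites get their first edge in this way, in expectation. At most $4Q/r$ sites, in expectation, take part in more than $r/2$ comparisons. Hence
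\begin{equation}\label{eq:V}
\E|V|\le8Q/r.
\end{equation}

\emph{Edges only pool information.} Now condition on all the colors, the labels, the test indices and the randomness of the algorithm. The signs are then independent, with means $\mu_u=\tanh(\theta Y_u)$, where $Y_u$ is the sum of the labels at site $u$. Put $\kappa_0=2n\theta^2/M\le1$. We have $\theta|Y_u|\le\kappa_0+\sqrt{\kappa_0}|\zeta_u|$ with $\zeta_u$ standard Gaussian. Except with probability $1/n$, all $\zeta_u^2$ are at most $4\log n$, and then $\max_u\mu_u^2\le\kappa$.

Condition further on the answers as they arrive. At all times, the signs in different components of the graph are independent, and those in one component $\Gamma$ are known up to a common flip. Let $m_\Gamma$ be the absolute conditional mean of any sign in $\Gamma$. An answer is already determined unless it merges two components. In that case, let $\alpha,\beta$ be the conditional means of the two signs compared. The answer is $\pm1$ with probability $(1\pm\alpha\beta)/2$, and the new mean is $(\alpha\pm\beta)/(1\pm\alpha\beta)$. Its expected square is
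\[
\frac{\alpha^2+\beta^2-2\alpha^2\beta^2}{1-\alpha^2\beta^2}\le\alpha^2+\beta^2.
\]
This is the known subadditivity of $\chi^2$-information for symmetric channels (see \cite{abbe}). It shows that $\sum_\Gamma m_\Gamma^2$ is a bounded supermartingale. Let $\Psi$ be the final value of the sum restricted to components with at least two sites. Isolated sites keep their initial means, so by \eqref{eq:V},
\begin{equation}\label{eq:Psi}
\E\Psi\le\E\sum_{u\in V}\mu_u^2\le8\kappa Q/r+1/n.
\end{equation}

\emph{Accurate prediction needs both.} Let $w_u$ and $w_\Gamma$ be the fractions of test indices at site $u$ and in component $\Gamma$. The error is at least the posterior variance $\theta^2(1-\E\sum_\Gamma w_\Gamma m_\Gamma^2)$. Isolated sites contribute at most $\kappa+1/n\le1/4$ to this expectation. Therefore
\begin{equation}\label{eq:need}
\E\sum_{|\Gamma|\ge2}w_\Gamma m_\Gamma^2\ge\tfrac14.
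\end{equation}
Two independent test indices share a site with probability at most $2/M$, and a color with probability at most $2/M+1/r$. Components are monochromatic, so
\[
\E\sum_uw_u^2\le\frac3{\min\{n',M\}},\qquad\E\sum_\Gamma w_\Gamma^2\le\frac1{n'}+\frac2M+\frac1r\le\frac4r.
\]
The sum in \eqref{eq:need} is at most $\sum_{u\in V}w_u$, and also at most $\sum_{|\Gamma|\ge2}w_\Gamma m_\Gamma$. Applying Cauchy--Schwarz to each gives $\E|V|\ge\min\{n',M\}/48$ and $\E\Psi\ge r/64$. We conclude by \eqref{eq:V} and \eqref{eq:Psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mathcal C'$ be the worst-case cost of the algorithm. Put $N=n\la=\la^{-\gamma}\le\sqrt n$ and $\bar r(M)=\min\{N,M^{-2/D}/\la\}$. We claim that, for every integer $1\le M\le n$,
\begin{equation}\label{eq:claim}
\bar r(M)\min\{n',M\}+\bar r(M)^2M/N=O(\mathcal C'\log n).
\end{equation}
Take $\theta^2=2C_*\la$ and $r=\lfloor\min\{\theta^{-2\gamma},c_2M^{-2/D}\theta^{-2}\}\rfloor$, so that $\kappa=40C_*N\log n/M$. The left side of \eqref{eq:claim} is at most $2M\bar r(M)$. If $r<2$, this is $O(n)$. If $\kappa>1/8$, it is $O(N^2\log n)=O(n\log n)$. In the remaining case, $r\asymp\bar r(M)$ and $r\le N\le\min\{n',M\}$, and Lemmas~\ref{lm:embed} and~\ref{lm:query} prove the claim.

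Let $M_*=(n\la^2)^{-D/2}\ge1$, so that $\bar r(M)=N$ exactly when $M\le M_*$. We use \eqref{eq:claim} three times.
\begin{itemize}
\item The choice $M=\min\{n,\lfloor M_*\rfloor\}$ bounds $\min\{nN,NM_*\}$.
\item The choice $M=n$ bounds $\min\{nN,n^{-4/D}\la^{-3}\}$.
\item If $n'\ge M_*$, the choice $M=n'$ bounds $(n')^{1-2/D}/\la$. If $n'<M_*$, this term is at most $\max\{1/\la,NM_*\}\le n+NM_*$, so it is already covered.
\end{itemize}
Since $nN=n^2\la$ and $\mathcal C'\ge n$, adding the three bounds gives $\mathcal C=O(\mathcal C'\log n)$.
\end{proof}

\paragraph{The minimax rate.}
The same construction shows that the error $\la=n^{-1/(1+\gamma)}$ cannot be improved at any cost. Take $r=M=\lfloor N\rfloor$, give the sites distinct colors, and let $\theta^2=c\la$ with $c$ small. The conditions of Lemma~\ref{lm:embed} hold because $\gamma\le D/(D+2)$. The kernel is now independent of the signs, and each sign is observed through $O(1/\la)$ labels. Every estimator therefore has error $\Omega(\la)$.

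\end{document}
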